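# A short convergence proof for a trust-region SQP algorithm with nonmonotone penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the global convergence theorem of Gomes, Maciel and Martínez for a trust-region successive quadratic programming method. The iterates are assumed to form an infinite bounded sequence, and the original conditions on the normal direction and the normal step are kept. Then every limit point is stationary for the infeasibility measure and, if all the limit points are feasible and regular, one of them is a Kuhn-Tucker point.

Both assertions are deduced from one lemma. For the second, it is shown that, in the absence of a Kuhn-Tucker limit point, the radius would eventually never be small enough to force a reduction of the penalty parameter. Continuous first derivatives suffice, so the Lipschitz hypothesis of the original theorem is removed.

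**Key words:** Nonlinear programming, successive quadratic programming, trust regions, nonmonotone penalty parameters, global convergence.

## 1 Introduction

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)=0,\quad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $-\infty\le l_i<u_i\le\infty$. Let $g$ be the gradient of $f$, let $A$ be the Jacobian of $C$, and put

$$\ell(x,\lambda)=f(x)+C(x)^T\lambda,\qquad \varphi(x)=\tfrac12|C(x)|^2 .$$

Gomes, Maciel and Martínez [7], extending work of Dennis, El-Alem and Maciel [3], introduced a trust-region successive quadratic programming (SQP) algorithm for (1). Its merit function is

$$\psi(x,\lambda,\theta)=\theta\,\ell(x,\lambda)+(1-\theta)\varphi(x),$$

and the penalty parameter $\theta$ may go up as well as down. Their main result [7, Theorem 6.8] rests on eleven lemmas and two propositions. It is proved here for the same algorithm, without using any of those results. The simplifications are the following.

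(i) In [7], a nonstationary limit point is shown to force $\theta\to0$, and the speed of this decay is then compared with that of the radii. Here that analysis is replaced by the observation that one particular trial step cannot be rejected (Lemma 6.2).

(ii) The continuity of projections on varying polyhedra is not needed. It is enough to take limits in the optimality conditions of the projection.

(iii) The feasibility and optimality assertions both follow from a single lemma (Lemma 4.2).

The proof also dispenses with the Lipschitz continuity of $g$ and $A$, which is Assumption A2 of [7]. The other four assumptions keep their original labels.

The idea behind (i), that backtracking must land in an interval of acceptable radii before the radius becomes small relative to the infeasibility, comes from the analysis of filter methods by Fletcher, Leyffer and Toint [5]; see also [9]. The contribution here is that such an interval exists for the smooth function $\psi$, independently of $\theta$. Lemma 4.1 and the statement of Lemma 6.1 are versions of estimates in [7]. Shifting a merit function to control changes of its parameter is a known device (see, for example, [2]). The Cauchy decrease estimate and the argument for bounding multipliers are classical.

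Related algorithms are studied in [6, 8]. Simple convergence theories are available for inexact restoration methods [1, 4], but these methods have a different iteration.

Section 2 explains the idea of the proof and Section 3 states the algorithm. The common tools are in Section 4. The two assertions of the theorem are proved in Sections 5 and 6, and Section 7 contains some comments.

**Notation**

The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is any fixed norm. For $y\in\Omega$, the normal cone $\mathcal K(y)$ consists of the vectors $\nu$ with $\nu_i\le0$ if $y_i=l_i$, $\nu_i\ge0$ if $y_i=u_i$, and $\nu_i=0$ otherwise.

A point $x\in\Omega$ is *$\varphi$-stationary* if $-\nabla\varphi(x)\in\mathcal K(x)$, and *feasible* if $C(x)=0$. A feasible point is *regular* if the gradients of the constraints active at it, bounds included, are linearly independent. It is *stationary* if $g(x)+A(x)^T\mu+\nu=0$ for some $\mu\in\mathbb R^m$ and $\nu\in\mathcal K(x)$.

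## 2 Motivation

Given $x\in\Omega$, a multiplier estimate $\lambda$ and a symmetric matrix $H$, the algorithm models $\ell$ and $\varphi$ by

$$Q(s)=\ell(x,\lambda)+\nabla_x\ell(x,\lambda)^Ts+\tfrac12s^THs,\qquad M(s)=\tfrac12|C(x)+A(x)s|^2 .$$

For a step $(s,\Delta\lambda)$, the predicted reductions of $\varphi$, $\ell$ and $\psi$ are, respectively,

$$\begin{aligned}
V&=M(0)-M(s),\\
W&=Q(0)-Q(s)-(C(x)+A(x)s)^T\Delta\lambda,\\
Pred(\theta)&=\theta W+(1-\theta)V .
\end{aligned}$$

The actual reduction is $Ared(\theta)=\psi(x,\lambda,\theta)-\psi(x+s,\lambda+\Delta\lambda,\theta)$.

Write $h=\|C(x)\|$ and let $\delta$ be the trust-region radius. The error $Ared-Pred$ turns out to be negligible compared with

$$\theta\delta+h\delta+\delta^2 .$$

Near a feasible, regular, nonstationary point, $Pred$ is at least a multiple of $\theta\delta$ when $h\le\alpha\delta$, for some $\alpha>0$. For such radii $\theta$ is not reduced. When $h\ge0.1\alpha\delta$, the normal step makes $Pred$ at least a multiple of $h\delta$, and hence of $\delta^2$.

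For $h/\alpha\le\delta\le10h/\alpha$ both bounds apply, so the step is accepted, however small $\theta$ may be. A rejection divides the radius by at most ten, so this interval cannot be skipped. The radii that could reduce $\theta$ are therefore never tried. The following sections make this precise.

## 3 Description of the algorithm

The method below is Algorithm 6.1 of [7], with its steps collected in one place. Constants $\delta_{min},\eta,L>0$ and $N\ge0$ are fixed. To each $x\in\Omega$ that is not $\varphi$-stationary there corresponds a direction $d_{nor}(x)$ with

$$x+d_{nor}(x)\in\Omega,\qquad \nabla\varphi(x)^Td_{nor}(x)<0 .$$

**Algorithm 3.1** (iteration $k$)

Let $x=x_k\in\Omega$, $\lambda=\lambda_k$ and $H=H^T$ be given, with $|\lambda|,|H|\le L$. Stop if $x$ is stationary, or feasible and not regular, or $\varphi$-stationary and not feasible.

**Step 0.** *Initialization.* Choose $\delta\ge\delta_{min}$ and set

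$$\theta_k^{min}=\min\{1,\theta_0,\dots,\theta_{k-1}\},\qquad \theta'=\theta_k^{large}=\Big(1+\frac N{(k+1)^{1.1}}\Big)\theta_k^{min}.$$

**Step 1.** *Normal step.* If $x$ is feasible, set $s_{nor}=0$. Otherwise choose $s_{nor}$ with $x+s_{nor}\in\Omega$ and $\|s_{nor}\|\le0.8\delta$, such that

$$M(0)-M(s_{nor})\ge0.9\,[M(0)-M(t\,d_{nor}(x))]$$

for every $t\ge0$ for which $t\,d_{nor}(x)$ satisfies the same two constraints.

**Step 2.** *Tangent step.* Let $d_{tan}$ be the orthogonal projection of $-\eta\nabla Q(s_{nor})$ on

$$\mathcal T=\{y\mid A(x)y=0,\ x+s_{nor}+y\in\Omega\}.$$

Choose $s_{tan}$ with $s_{tan}\in\mathcal T$ and $\|s_{nor}+s_{tan}\|\le\delta$, such that $s=s_{nor}+s_{tan}$ satisfies

$$Q(s_{nor})-Q(s)\ge0.9\,[Q(s_{nor})-Q(s_{nor}+t\,d_{tan})]$$

for every $t\ge0$ for which $t\,d_{tan}$ satisfies the same two constraints as $s_{tan}$.

**Step 3.** *Multipliers and penalty parameter.* Choose $\Delta\lambda$ with $|\lambda+\Delta\lambda|\le L$ and set

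$$\theta^{sup}=\max\{t\in[0,1]\mid Pred(t)\ge V/2\},\qquad\theta=\min\{\theta^{sup},\theta'\}.$$

**Step 4.** *Acceptance test.* If $Ared(\theta)\ge0.1\,Pred(\theta)$, end the iteration with $x_{k+1}=x+s$, $\lambda_{k+1}=\lambda+\Delta\lambda$ and $\theta_k=\theta$. Otherwise set $\theta'=\theta$, replace $\delta$ by a number in $[0.1\delta,0.9\delta]$, and return to Step 1.

**Remarks.**

One pass through Steps 1–4 is called a *trial*. The symbols $x,h,\delta,s,\theta,V,W$, $Pred=Pred(\theta)$ and $Ared=Ared(\theta)$ refer to the trial under discussion. The reductions at the accepted trial of iteration $k$ are $Pred_k$ and $Ared_k$.

Since $A(x)s_{tan}=0$, Step 1 gives $V=M(0)-M(s_{nor})\ge0$. So

$$|C(x)+A(x)s|\le|C(x)|,\qquad 0\le V\le\tfrac12|C(x)|^2 .\tag{2}$$

The function $Pred(t)$ is affine and $Pred(0)=V$, so $Pred(t)\ge V/2$ on all of $[0,\theta^{sup}]$. Hence every trial satisfies

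$$Pred\ge V/2\qquad\text{and}\qquad Pred\ge\theta W .\tag{3}$$

If $x$ is infeasible, then $V>0$ and so $\theta^{sup}>0$. If $x$ is feasible, then $W=Q(0)-Q(s)\ge0=V$ and so $\theta^{sup}=1$. By induction, all the penalty parameters are positive. Within one iteration they do not increase.

## 4 The predicted reduction cannot stay proportional to the radius

From now on, as in [7, Theorem 6.8], the algorithm is supposed to generate an infinite sequence $\{x_k\}$. The following assumption is in force throughout.

**A3. Compactness.** *The sequence $\{x_k\}$ is bounded.*

In particular, $h$ is bounded. All estimates written with $O(\cdot)$ or $o(\cdot)$ are uniform over the iterations and trials concerned.

**Lemma 4.1.** *Rejected trials satisfy $Pred\le(\theta+h+\delta)\,o(\delta)$ as $\delta\to0$.*

*Proof.* Since $g$ and $A$ are uniformly continuous on bounded sets, the remainders

$$e_f=f(x+s)-f(x)-g(x)^Ts,\qquad e=C(x+s)-C(x)-A(x)s$$

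are $o(\delta)$. By the definitions,

$$Ared-Pred=\theta\big[\tfrac12s^THs-e_f-e^T(\lambda+\Delta\lambda)\big]-(1-\theta)\big[(C(x)+A(x)s)^Te+\tfrac12|e|^2\big].$$

By (2), this is at most $(\theta+h+\delta)\,o(\delta)$ in absolute value. Finally, rejection means that $0.9\,Pred<Pred-Ared$. □

**Lemma 4.2.** *There is no $c>0$ such that, in infinitely many iterations, every trial satisfies*

$$Pred\ge c\min\{\delta,1\}.\tag{4}$$

*Proof.* Let $B$ be a bound for $|\ell(x_k,\lambda_k)-\varphi(x_k)|$, and put

$$b_k=\ell(x_k,\lambda_k)-\varphi(x_k)+B\in[0,2B],\qquad\Psi_k=\varphi(x_k)+\theta_kb_k\ge0 .$$

Since $\theta_{k+1}\le\theta_{k+1}^{large}\le\theta_k+N/(k+2)^{1.1}$,

$$0\le0.1\,Pred_k\le Ared_k=\Psi_k-\Psi_{k+1}+(\theta_{k+1}-\theta_k)b_{k+1}\le\Psi_k-\Psi_{k+1}+\frac{2BN}{(k+2)^{1.1}} .$$

Summing over $k$ shows that $Pred_k\to0$.

Suppose that such a $c$ exists. By Lemma 4.1, there is $\bar\delta>0$ such that any trial satisfying (4) with $\delta<\bar\delta$ is accepted. In the iterations in question, the accepted radius is therefore at least $\min\{\delta_{min},0.1\bar\delta\}$. Then (4) contradicts $Pred_k\to0$. □

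Bounds of the form (4) will come from the usual Cauchy estimate.

**Lemma 4.3.** *Let $a,b>0$ and $\tau=\min\{1,0.2/b,a/b\}$. Suppose that $q$ is a quadratic, that $x+z$ and $x+z+d$ lie in $\Omega$, and that*

$$\nabla q(z)^Td\le-a,\qquad\|d\|\le b,\qquad d^T(\nabla^2q)\,d\le b .$$

*Then $t=\tau\min\{\delta,1\}$ satisfies $x+z+td\in\Omega$, $\|td\|\le0.2\delta$ and*

$$q(z)-q(z+td)\ge\tfrac12a\tau\min\{\delta,1\}.$$

*Proof.* The first two claims follow from $t\le1$ and $tb\le0.2\delta$. Since $bt\le a$, the decrease is at least $at-bt^2/2\ge at/2$. □

## 5 The limit points are stationary for the infeasibility

**A1. Continuity of the normal direction.** *The mapping $d_{nor}$ is continuous.*

**Theorem 5.1.** *Under A1 and A3, every limit point of $\{x_k\}$ is $\varphi$-stationary.*

*Proof.* Suppose that a subsequence converges to a point $x_*$ that is not $\varphi$-stationary. Then $x_*$ is infeasible, and so are the late terms of the subsequence. Along these terms, $d_{nor}(x_k)$ and $\nabla^2M=A(x_k)^TA(x_k)$ are bounded, and

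$$\nabla M(0)^Td_{nor}(x_k)\to\nabla\varphi(x_*)^Td_{nor}(x_*)<0 .$$

By Step 1 and Lemma 4.3, with $q=M$ and $z=0$, there is $c>0$ such that $V\ge c\min\{\delta,1\}$ at every trial of infinitely many iterations. Since $Pred\ge V/2$, this contradicts Lemma 4.2. □

## 6 Some limit point is stationary

Two conditions on the normal step are now required.

**A4. Size of the normal step.** *$\|s_{nor}\|=O(h)$.*

**A5. Decrease due to the normal step.** *Given $\alpha>0$ and a feasible regular point $x_*$, there are $c_4,\varepsilon_0>0$ such that $V\ge c_4\,\delta h$ at every trial with $\|x-x_*\|\le\varepsilon_0$ and $h\ge\alpha\delta$.*

In [7], the number $\alpha$ in A5 is an unspecified small constant, and the verification of A5 given there is valid for every $\alpha>0$. The weaker reading, in which A5 is granted for only one such constant, is covered in Section 6.1.

By A3, A4, (2) and the bounds on $H$, $\lambda$ and $\Delta\lambda$, both $Q(0)-Q(s_{nor})$ and $(C(x)+A(x)s)^T\Delta\lambda$ are $O(h)$ in absolute value. So there is $\beta>0$ such that every trial satisfies

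$$W\ge Q(s_{nor})-Q(s)-\beta h\ge-\beta h .\tag{5}$$

The aim is to refute the following hypothesis.

**(H)** *Every limit point of $\{x_k\}$ is feasible, regular and not stationary.*

Under A3 and (H), $h\to0$ as $k\to\infty$.

**Lemma 6.1.** *Assume A3, A4 and (H). There are $\alpha,c>0$ such that, for large $k$, every trial with $h\le\alpha\delta$ satisfies*

$$W\ge c\min\{\delta,1\}\qquad\text{and}\qquad\theta^{sup}=1 .\tag{6}$$

*Proof.* We first show that $|d_{tan}|$ is bounded away from zero over all the trials with $k$ large. Otherwise there is a sequence of trials along which $k\to\infty$, $d_{tan}\to0$ and $x$ tends to a limit point $x_*$. By A4, $s_{nor}\to0$, so $y=x+s_{nor}+d_{tan}\to x_*$. Eventually every bound active at $y$ is active at $x_*$, which gives $\mathcal K(y)\subset\mathcal K(x_*)$.

Recall that $\nabla Q(s_{nor})=g(x)+A(x)^T\lambda+Hs_{nor}$. The optimality conditions for the projection on the polyhedron $\mathcal T$ therefore give $\mu\in\mathbb R^m$ and $\nu\in\mathcal K(y)$ with

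$$g(x)+A(x)^T\mu+\nu=-Hs_{nor}-d_{tan}/\eta\to0 .\tag{7}$$

If $(\mu,\nu)$ has a bounded subsequence, taking limits in (7) shows that $x_*$ is stationary. If not, dividing (7) by $|(\mu,\nu)|$ and taking limits along a subsequence gives

$$A(x_*)^T\mu_*+\nu_*=0,\qquad\nu_*\in\mathcal K(x_*),\qquad(\mu_*,\nu_*)\ne0,\tag{8}$$

so $x_*$ is not regular. Both cases contradict (H).

Since $0\in\mathcal T$, the projection satisfies

$$\nabla Q(s_{nor})^Td_{tan}\le-|d_{tan}|^2/\eta .$$

In particular $|d_{tan}|\le\eta|\nabla Q(s_{nor})|$, which is bounded. So, for large $k$, Lemma 4.3 applies to $q=Q$, $z=s_{nor}$ and $d=d_{tan}$, with fixed $a$ and $b$. The resulting step is admissible in Step 2, because $\|s_{nor}\|\le0.8\delta$. By Step 2 and (5), there is $c>0$ such that, for large $k$,

$$W\ge2c\min\{\delta,1\}-\beta h .$$

Take $\alpha=c/\beta$. For large $k$ we have $h\le\alpha$ and, by (2), $V\le\beta h$. If also $h\le\alpha\delta$, then $\beta h\le c\min\{\delta,1\}$, and so

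$$Pred(1)=W\ge c\min\{\delta,1\}\ge V .$$

This proves (6). □

The next lemma is the central step. It says that the trials not covered by Lemma 6.1 eventually do not occur.

**Lemma 6.2.** *Assume A3, A4, A5 and (H), and let $\alpha$ be as in Lemma 6.1. For large $k$, every trial satisfies $h\le\alpha\delta$.*

*Proof.* For large $k$ the first trial does, since $h\le\alpha\delta_{min}$. Suppose that a later trial fails to do so in infinitely many iterations. Passing to a subsequence, we may assume that the corresponding iterates converge to a point $x_*$, which is feasible and regular.

In each of these iterations, consider the last trial with $h\le\alpha\delta$. It is rejected, and the next radius is at least $0.1\delta$. Therefore

$$0.1\alpha\delta<h\le\alpha\delta ,$$

and in particular $\delta\to0$. By (3), (6) and A5, applied at $x_*$ with $0.1\alpha$, we have for large $k$

$$Pred\ge c\,\theta\delta\qquad\text{and}\qquad Pred\ge\tfrac12c_4\,h\delta\ge\tfrac1{20}c_4\alpha\,\delta^2 .$$

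So $Pred$ is at least a fixed positive multiple of $(\theta+h+\delta)\,\delta$ at these rejected trials. This contradicts Lemma 4.1. □

**Theorem 6.3.** *Let $f$ and $C$ be continuously differentiable, let Algorithm 3.1 generate an infinite sequence $\{x_k\}$, and assume A1, A3, A4 and A5. Then:*

(a) *Every limit point of $\{x_k\}$ is $\varphi$-stationary.*

(b) *If every limit point is feasible and regular, at least one of them is a stationary point of (1).*

(c) *If every $\varphi$-stationary point is feasible and regular, some subsequence converges to a feasible, regular and stationary point of (1).*

*Proof.* Part (a) is Theorem 5.1, and (c) follows from (a) and (b).

If (b) fails, then (H) holds. By Lemmas 6.1 and 6.2, every trial with $k$ large satisfies (6). In particular, for large $k$,

$$\theta_k=\min\{1,\theta_k^{large}\}\ge\theta_k^{min}.\tag{9}$$

So $\theta_k^{min}$ is eventually equal to a constant $\bar\theta>0$, and $\theta\ge\bar\theta$ at every trial. By (3) and (6), every trial with $k$ large has $Pred\ge\bar\theta c\min\{\delta,1\}$. This contradicts Lemma 4.2. □

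### 6.1 One value of $\alpha$ is enough

In [7], the symbol $\alpha$ first appears as a threshold for which (6) holds along a subsequence. (The bound is written there with $\min\{\delta,\delta'\}$ for a fixed $\delta'>0$, which only changes $c$.) If A5 is granted for that threshold alone, it takes the following form.

**A5′.** *For each subsequence converging to a feasible, regular, nonstationary point, there are $\alpha,c,c_4>0$ such that, in its late iterations, (6) holds when $h\le\alpha\delta$ and $V\ge c_4\delta h$ holds when $h\ge\alpha\delta$.*

The two ranges of radii now merely touch, so two consecutive trials are examined instead of one.

**Proposition 6.4.** *Theorem 6.3 remains true with A5′ in place of A5.*

*Proof.* Again it suffices to refute (H). Assume it, and fix any convergent subsequence, with its constants from A5′. Call one of its iterations *crossing* if it contains a trial with $h>\alpha\delta$. By (6), the late iterations that are not crossing satisfy (9).

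In a late crossing iteration, the first trial with $h>\alpha\delta$ has a rejected predecessor. Let $\hat\delta$ and $\hat\theta$ be the radius and parameter of that predecessor. Then $\hat\theta=\min\{1,\theta_k^{large}\}$ by (6), and

$$0.1h/\alpha\le\delta<h/\alpha\le\hat\delta<10h/\alpha .$$

By (3), (6) and Lemma 4.1, $c\,\hat\theta\hat\delta\le(\hat\theta+h+\hat\delta)\,o(\hat\delta)$. Hence $\hat\theta=o(h)$.

At the trial with radius $\delta$ we have $V\ge0.1c_4h^2/\alpha$, while $V-W\le O(h)$ by (2) and (5). So, for large $k$,

$$Pred(\hat\theta)=V-\hat\theta(V-W)\ge V/2,$$

which gives $\theta=\hat\theta$. Moreover, $Pred\ge c_4\delta h/2$ and $\theta+h+\delta=O(h)$, so the trial is accepted by Lemma 4.1. Thus the late crossing iterations also satisfy (9), and along them $\theta_k=o(h)$.

The convergent subsequence was arbitrary, so A3 implies that (9) holds for all large $k$. As before, $\theta\ge\bar\theta>0$ at every trial. Since $h\to0$, a convergent subsequence can then have only finitely many crossing iterations. In its remaining late iterations, every trial has $Pred\ge\bar\theta c\min\{\delta,1\}$. This contradicts Lemma 4.2. □

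## 7 Final remarks

Theorem 6.3 and Proposition 6.4 give Theorem 6.8 of [7] under either reading of A5, and without the Lipschitz assumption. Like that theorem, they concern infinite sequences of iterates. The finiteness of the loop within one iteration is a separate fact [7, Section 4], which is not used here.

Apart from its role in A5, regularity served only to exclude (8). The absence of solutions of (8) is the Mangasarian-Fromovitz condition. So the proofs are unchanged if "regular" is given this weaker meaning throughout, including in the assumptions.

The positive lower bound for the penalty parameters was derived under (H), which was then refuted. No such bound is claimed for an actual run of the algorithm, nor is it claimed that all the limit points are stationary.
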